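\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\renewcommand\theAssumption{\Alph{Assumption}}
\def\bt{\bm{\theta}}
\def\bvt{\bm{\vartheta}}
\def\bnu{\bm{\nu}}
\def\bmu{\bm{\mu}}
\def\bT{\bm{\Theta}}
\def\bO{\bm{\Omega}}
\def\bP{\bm{\Phi}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\V{\mathbb{V}}
\def\R{\mathbb{R}}

\begin{document}

\title{Multi-Signal Calibration without a Rank Condition:\\ The Sharp Range of Asymptotic Normality\\ for the Mean Sensor Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stochastic error of an inertial sensor is commonly modelled as a sum of white noise, a random walk and several first-order autoregressions, with parameters that change from one calibration run to the next. The limit theory for the mean of these parameters, based on $K$ runs of length $T$, requires every run to be well identified. This excludes components that are weak or have nearly equal correlation times. We remove the requirement and determine exactly when root-$K$ normal inference remains possible. If the identification strength of a run falls below $x$ with probability $O(x^\alpha)$, we construct an estimator that is asymptotically equivalent to the average of the true parameters whenever $K=o((T\log T)^\alpha)$. The innovation laws are unknown and need only six moments. With two or more autoregressions, no estimator has the same normal limit uniformly outside this range, even for Gaussian signals, and the minimax mean squared error has order $K^{-1}+(T\log K)^{-\alpha}$ for $\log K\le T^{1/5}$. For parameter distributions with a bounded density the exponent is $\alpha=1/3$, however many further autoregressions are present. When all runs are well identified, the same estimator satisfies a Berry--Esseen bound that covers both the $\sqrt K$ and the $\sqrt{KT}$ regimes.
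\end{abstract}

\begin{IEEEkeywords}
Generalized Method of Wavelet Moments, Inertial Sensor Calibration, Weak Identification, Bias Correction, Minimax Rate
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{navigation} filter needs a stochastic model for the errors of its gyroscopes and accelerometers. A standard choice adds White Noise (WN), a Random Walk (RW) and several first-order Auto-Regressive (AR1) processes, the last of these describing bias instability. The Generalized Method of Wavelet Moments (GMWM) \cite{gmwm} fits this model to a static recording by matching its empirical and theoretical Wavelet Variance (WV).

Repeated recordings of one device often lead to different fits. In the \emph{near-stationary} framework studied by Bakalli et al.\ \cite{bakalli}, each of $K$ replicates of length $T$ therefore has its own parameter $\bvt_i$, drawn from an unspecified law $G$. Theorem~1 of \cite{bakalli} (we use the numbering of the arXiv version) concerns the Average GMWM (AGMWM) $\hat\bt^\circ$, the mean of the individual fits. With $\bt^\circ:=\E[\bvt_i]$, it asserts that
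\begin{equation}\label{eq:source}
\sqrt{KT}(\hat\bt^\circ-\bt^\circ)\xrightarrow{\mathcal D}\mathcal N(0,\bm\Lambda^\circ)\qquad\text{as }K,T\to\infty .
\end{equation}
This statement has two limitations. First, it can hold only if $G$ is a point mass. The individual fits are independent and bounded, and their covariance tends to $\bm\Sigma^\circ:=\V[\bvt_i]$, so their mean fluctuates on the scale $K^{-1/2}$ whenever $\bm\Sigma^\circ\ne0$. Second, it assumes that the WV is injective on a compact parameter set, and $\bm\Lambda^\circ$ requires the WV to have a Jacobian of full rank. Both properties fail when an AR1 variance vanishes or two AR1 coefficients meet. The case study in \cite{bakalli} uses three AR1 processes for the gyroscope and four for the accelerometer, and an unspecified $G$ need not keep them apart.

The first limitation is well understood in panel data analysis, where $\hat\bt^\circ$ is called a mean group estimator \cite{pesaran}. Root-$K$ limits and bias corrections are given in \cite{fvl,okui}, and inference that is uniform in the amount of heterogeneity in \cite{lusu,guerre}. These results rest on root-$T$ estimation within each unit. The closest general corrections are those of Bonhomme et al.\ \cite{bjnw} and Beyhum et al.\ \cite{aoi}. The former remove bias to any fixed order in moment models, given independent observations and a Jacobian of full rank. The latter obtain exponentially small bias under regularity conditions and allow individual effects that cannot be estimated consistently, but they need a known likelihood. Graham and Powell \cite{graham} allow nearly singular units in linear regression, where the degree of singularity is observed. To our knowledge, no earlier result gives the attainable rate for $\bt^\circ$ when latent components can vanish or merge.

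This work settles that question for the WN, RW and AR1 model. We define an explicit identification strength $\rho(\bt)$ and replace injectivity and full rank by the condition $\P(\rho(\bvt_i)\le x)\le Mx^\alpha$. A new estimator $\hat\bt^\star$ then satisfies
\begin{equation}\label{eq:headline}
\sqrt K(\hat\bt^\star-\bt^\circ)\xrightarrow{\mathcal D}\mathcal N(0,\bm\Sigma^\circ)\qquad\text{if }K\to\infty\text{ and }K=o\big((T\log T)^\alpha\big),
\end{equation}
uniformly in $G$ (Theorem~\ref{thm:main}). With at least two AR1 processes, this range cannot be enlarged by any estimator (Corollary~\ref{cor:sharp}), and neither the AGMWM nor a split-sample jackknife of fixed order attains it (Proposition~\ref{prop:agmwm}). If $G$ is only known to have a bounded density, the exact range is $K=o((T\log T)^{1/3})$. In the well-identified case, $\hat\bt^\star$ satisfies a corrected form of \eqref{eq:source} for $K$ up to any power of $T$ (Theorem~\ref{thm:regular}).

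Several tools are borrowed. The instability caused by merging atoms is known for a single mixture \cite{heinrich,wuyang} and in super-resolution \cite{bgy}, and our interpolation and inverse function arguments follow the spirit of \cite{wuyang,bgy}. Gaining a logarithm by estimating a smooth approximation without bias goes back to \cite{lns,cailow}. Unbiased estimation of Taylor terms around a pilot is used in \cite{zhou,kolt,bjnw}, and our pilot is a median of means \cite{ny}. The condition on $\rho$ is modelled on margin conditions \cite{mammen}, and oscillating perturbations are a standard device for lower bounds in deconvolution \cite{fan}.

Sec.~\ref{sec:ms} defines the framework and the estimator and proves the upper bounds. Sec.~\ref{sec:case} derives the matching lower bounds from the case of two merging AR1 processes, and Sec.~\ref{sec:concl} gives our conclusions.

\section{Multi-Signal Calibration under Weak Identification}\label{sec:ms}

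\subsection{Near-Stationary Framework}

The replicates are independent, and their parameters $\bvt_1,\dots,\bvt_K$ have common law $G$ on a set $\bT$. Given
$\bvt_i=\bt=(\sigma^2,\gamma^2,a_1,\dots,a_d,\phi_1,\dots,\phi_d)\in\R^p$, where $p=2d+2$, replicate $i$ is
\begin{equation}\label{eq:model}
X_t=\sigma\varepsilon_{0,t}+\sum_{r=1}^d\sqrt{a_r}\sum_{l\ge0}\phi_r^l\,\varepsilon_{r,t-l}+\gamma\sum_{l=1}^t\varepsilon_{d+1,l},\qquad t=1,\dots,T_i .
\end{equation}
Its Haar coefficients are $W_{j,t}:=2^{-j}\sum_{l=0}^{2^{j-1}-1}(X_{t-l}-X_{t-l-2^{j-1}})$ for $j=1,\dots,J$. The theoretical WV $\bnu(\bt)$ has entries $\E[W_{j,t}^2\mid\bvt_i=\bt]$, and the empirical WV $\hat\bnu_i$ averages $W_{j,t}^2$ over $2^j\le t\le T_i$. Let $\bm A(\bt)$ be the Jacobian of $\bnu$. For a weighting matrix $\bO$, put $\bm H:=\bm A^\top\bO\bm A$ and, where it exists, $\bm D:=\bm H^{-1}\bm A^\top\bO$.

We measure the identification strength of a parameter by
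\begin{equation}\label{eq:rho}
\rho(\bt):=\min_{1\le r\le d}a_r\,g_r\,\Pi_r^2,\qquad g_r:=\min_{l\ne r}|\phi_r-\phi_l|,\qquad \Pi_r:=\prod_{l\ne r}|\phi_r-\phi_l|,
\end{equation}
with $g_1=\Pi_1=1$ if $d=1$. It vanishes exactly when an AR1 process is absent or two of them have the same coefficient. In those cases $\bm A(\bt)$ has a zero column or two equal columns.

\subsection{Multi-Signal Estimators}

Let $T:=\min_iT_i$, and let $w_1,\dots,w_K$ be deterministic nonnegative weights that sum to one. The AGMWM is $\hat\bt^\circ:=\sum_iw_i\tilde\bvt_i$, where $\tilde\bvt_i$ minimizes $\|\hat\bnu_i-\bnu(\bt)\|_{\bO}$ over $\bT$ and $\|y\|_{\bO}^2:=y^\top\bO y$. We take
\[
\bT:=\{\bt:\ \sigma^2,\gamma^2,a_1,\dots,a_d\in[0,1],\ \ \phi_-\le\phi_1\le\dots\le\phi_d\le\phi_+\},
\]
where the bound $1$ on the variances is a choice of units. Let $\bT^+$ be the larger set with $\sigma^2,\gamma^2\in[-1,2]$, $a_r\in[0,2]$ and ordered coefficients in $I:=[\phi_-/2,(1+\phi_+)/2]$. The WV is linear in the variances, so it extends to $\bT^+$. The \emph{GMWM map} $\bP:\R^J\to\bT^+$ sends $y$ to the lexicographically smallest minimizer of $\|y-\bnu(\bt)\|_{\bO}$ over $\bT^+$. It is bounded and Borel, but need not be continuous.

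Our estimator smooths $\bP$ on a scale slightly below the noise level, and then estimates the smoothed map almost without bias. Fix a real Schwartz function $\mathcal K$ on $\R^J$ whose Fourier transform equals one near the origin and vanishes outside the unit ball. For a tuning constant $\beta$, set
\[
k:=\lceil\log(KT)\rceil,\qquad h:=\frac{\beta}{\sqrt{kT}},\qquad L:=\lceil\sqrt T\rceil,\qquad \bP_h(y):=\int\bP(y-hx)\mathcal K(x)\,dx .
\]
Replicate $i$ is processed as follows.
\begin{enumerate}
\item Split it into two halves. For each $n=1,\dots,k$, cut each half into $n$ consecutive stretches of equal length, dropping remainders. In each stretch, skip the first $2L$ times and average $(W_{1,t}^2,\dots,W_{J,t}^2)$ over the rest. This gives \emph{block vectors} $Z_{n,1},\dots,Z_{n,n}$ for each half.
\item Let the pilot $\check\bnu$ be the coordinatewise median of $Z_{k,1},\dots,Z_{k,k}$ from one half. With the block vectors of the other half, define for smooth $f$
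\begin{equation}\label{eq:S}
S[f]:=f(\check\bnu)+\sum_{n=1}^k\frac1{n!}\,f^{(n)}(\check\bnu)\big[Z_{n,1}-\check\bnu,\dots,Z_{n,n}-\check\bnu\big],
\end{equation}
where $f^{(n)}$ is the $n$th derivative, viewed as a multilinear map.
\item Project $S[\bP_h]$ onto the cube $[-e^{3k},e^{3k}]^p$. Repeat with the halves exchanged, and let $\hat\bvt_i$ be the mean of the two results.
\end{enumerate}
The estimators of $\bt^\circ$ and $\bm\Sigma^\circ$ are
\[
\hat\bt^\star:=\sum_{i=1}^Kw_i\hat\bvt_i,\qquad \hat{\bm\Sigma}:=\sum_{i=1}^Kw_i(\hat\bvt_i-\hat\bt^\star)(\hat\bvt_i-\hat\bt^\star)^\top .
\]

\subsection{Statistical Properties}

\begin{Assumption}[Model]\label{as:model}
The integers $d\ge1$ and $J\ge p$, the bounds $0<\phi_-<\phi_+<1$ and the positive definite matrix $\bO$ are fixed.
\end{Assumption}

\begin{Assumption}[Sampling]\label{as:samp}
The sequences $(\varepsilon_{r,t})_t$, $r=0,\dots,d+1$, are i.i.d., independent of each other and of $\bvt_i$, and have the same laws in all replicates. They have mean zero, variance one and sixth moment at most $B$, for a fixed $B\ge15$. Moreover, $T_i\le BT$ and $w_i\le B/K$.
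\end{Assumption}

\begin{Assumption}[Weak Identification]\label{as:margin}
For fixed $\alpha>0$ and $M\ge1$, we have $\P(\rho(\bvt_i)\le x)\le Mx^\alpha$ for all $x>0$.
\end{Assumption}

We write $|\cdot|$ for Euclidean and operator norms and $\|\cdot\|_q$ for the $L^q$ norm. The positive constants $c$ and $C$ may change from line to line. They, and the meaning of ``$T$ large'', depend only on fixed quantities such as those above, and never on $K$, $T$, $\bt$, $G$ or the innovation laws. A limit holds \emph{uniformly} if it holds along every sequence of admissible laws for which $\bm\Sigma^\circ$ converges.

Assumption~\ref{as:margin} allows the support of $G$ to contain unidentified parameters. It holds for every $\alpha$ if $\rho$ is bounded away from zero. The first lemma gives the exponent when nothing keeps the components apart.

\begin{Lemma}\label{lem:vol}
If $G$ has a bounded Lebesgue density on $\bT$, then Assumption~\ref{as:margin} holds with $\alpha=1/3$ and with $M$ depending only on $d$ and the density bound.
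\end{Lemma}

\begin{proof}
The case $d=1$ is immediate. For $d\ge2$, $\rho(\bt)\le x$ implies that, for some $r\ne l$,
\[
|\phi_l-\phi_r|\le x^{1/3}a_r^{-1/3}\prod_{j\ne r,l}|\phi_j-\phi_r|^{-2/3}.
\]
Integrate first over $\phi_l$. The factor multiplying $x^{1/3}$ is integrable in the other coordinates over the unit cube.
\end{proof}

The next two lemmas describe the geometry of the model. Let $\pi_{\bt}$ be the measure with mass $a_r$ at $\phi_r$, $r=1,\dots,d$, and define
\[
\bmu(\bt):=\Big(\sigma^2,\ \gamma^2,\ \textstyle\int1\,d\pi_{\bt},\ \int x\,d\pi_{\bt},\ \dots,\ \int x^{2d-1}d\pi_{\bt}\Big)\in\R^p .
\]

\begin{Lemma}\label{lem:equiv}
Under Assumption~\ref{as:model}, all $\bt,\bt'\in\bT^+$ satisfy
\[
c|\bmu(\bt)-\bmu(\bt')|\le|\bnu(\bt)-\bnu(\bt')|\le C|\bmu(\bt)-\bmu(\bt')| .
\]
The map $\bnu$ extends holomorphically to complex parameters with all $|\phi_r|<1$, and the upper bound remains valid when all coefficients have modulus at most $(1+\phi_+)/2$.
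\end{Lemma}

\begin{proof}
For $n=2^j$, Parseval's identity for the Haar basis of $\R^n$ gives $n^2(\nu_1+\dots+\nu_j)=\sum_{1\le t<u\le n}\E(X_t-X_u)^2$. Summing over the components of \eqref{eq:model}, we obtain
\begin{equation}\label{eq:F}
n^2(\nu_1+\dots+\nu_j)=\sigma^2n(n-1)+\gamma^2\frac{n(n^2-1)}6+\int f_n\,d\pi_{\bt},
\end{equation}
where
\[
f_n(x):=\frac{n(n-1)}{1-x^2}-\frac{2x\{x^n-1+n(1-x)\}}{(1-x^2)(1-x)^2}.
\]
This provides the holomorphic extension. Let $z$ list the $2d$ coefficients of $\bt$ and $\bt'$, and let $\mathcal I_zf$ be the Hermite interpolant of $f$ at $z$, of degree less than $2d$. It depends continuously on $z$, and $\int f\,d(\pi_{\bt}-\pi_{\bt'})=\int\mathcal I_zf\,d(\pi_{\bt}-\pi_{\bt'})$. Hence \eqref{eq:F} yields $\bnu(\bt)-\bnu(\bt')=\bm B_z\{\bmu(\bt)-\bmu(\bt')\}$ for a matrix $\bm B_z$ that is continuous in $z$. The upper bound follows by compactness. So does the lower bound, once $\bm B_z$ is shown to be injective for every $z\in I^{2d}$.

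A vector in the kernel of $\bm B_z$ consists of two numbers $b_1,b_2$ and a linear functional $\mathcal L$ on polynomials of degree less than $2d$, such that
\[
F(n):=b_1n(n-1)+b_2n(n^2-1)/6+\mathcal L(\mathcal I_zf_n)
\]
vanishes at $n=2,4,\dots,2^J$. Regard $n$ as a real variable. Since $f_0=f_1=0$, the function $F$ has at least $J+2\ge2d+4$ real zeros. The functional $\mathcal L\circ\mathcal I_z$ is a combination of derivatives at the distinct nodes $x$ of $z$, of orders below their multiplicities. Thus $F$ is a polynomial of degree at most three plus $\sum_xP_x(n)x^n$, where $\deg P_x$ is below the multiplicity of $x$.

A nontrivial real sum $\sum_jP_j(n)e^{t_jn}$ with distinct $t_j$ has fewer than $\sum_j(1+\deg P_j)$ real zeros \cite[Part V, Problem 75]{polya}. Here that sum is at most $2d+4$, so $F\equiv0$ and every $P_x$ vanishes. If the highest derivative at $x$ occurring in $\mathcal L\circ\mathcal I_z$ had order $j$, then $P_x$ would have degree exactly $j$, because the factor of $x^n$ in $f_n$ has no zero in $I$. Hence $\mathcal L\circ\mathcal I_z=0$. This gives $\mathcal L=0$, and then $b_1=b_2=0$.
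\end{proof}

\begin{Lemma}\label{lem:radius}
Under Assumption~\ref{as:model}, let $\bt\in\bT$ have $\rho:=\rho(\bt)>0$.
\begin{enumerate}
\item[(i)] Every $\bt'\in\bT^+$ satisfies $|\bt'-\bt|\le C\min\{1,|\bnu(\bt')-\bnu(\bt)|/\rho\}$.
\item[(ii)] On the real ball of radius $c\rho$ around $\bnu(\bt)$, the map $\bP$ agrees with a function that is holomorphic and bounded by $C$ on the corresponding complex ball. Its value at $\bnu(\bt)$ is $\bt$, and its derivative there is $\bm D(\bt)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
We use the inverse function theorem in the following form, which follows from Cauchy's estimates and the contraction principle. Let $f$ be holomorphic and bounded by $C$ on a fixed ball around $0$, with $f(0)=0$ and $|f'(0)^{-1}|\le C$. Then $f$ is injective on a smaller fixed ball and has a holomorphic inverse on a fixed ball, with $|f^{-1}(y)|\le C'|y|$. If $f$ preserves real vectors, so does its inverse.

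\emph{Step 1: inverting the moments.} Put $\lambda_r:=\rho/(a_rg_r\Pi_r^2)\in(0,1]$. For $(u,v)$ in the unit polydisc of $\mathbb C^{2d}$, let $\pi'$ have masses and nodes
\[
a_r':=a_r(1+\lambda_ru_r),\qquad\phi_r':=\phi_r+\lambda_rg_rv_r .
\]
With $\omega_r(x):=\prod_{l\ne r}(x-\phi_l)$, define $P_r:=g_r\omega_r^2$ and $Q_r:=(x-\phi_r)\omega_r^2$. These polynomials have bounded coefficients. Their values and derivatives at the nodes show that they form a basis of the polynomials of degree less than $2d$. Consider
\[
\mathcal M(u,v):=\rho^{-1}\Big(\int P_r\,d(\pi'-\pi_{\bt}),\ \int Q_r\,d(\pi'-\pi_{\bt})\Big)_{r\le d}.
\]
Node $r$ contributes $(U_r-1)/\lambda_r$ and $v_rU_r$ to the $r$th pair, where
\[
U_r:=(1+\lambda_ru_r)\prod_{l\ne r}\Big(1+\frac{\lambda_rg_rv_r}{\phi_r-\phi_l}\Big)^2 .
\]
Both contributions are bounded. Their linear parts are $u_r+2v_r\sum_{l\ne r}g_r/(\phi_r-\phi_l)$ and $v_r$. For $l\ne r$ we have $|\omega_r(\phi_l')|\le C\lambda_lg_l|v_l|\Pi_l/|\phi_l-\phi_r|$, while $g_r$ and $|\phi_l'-\phi_r|$ are at most $2|\phi_l-\phi_r|$. Node $l$ therefore contributes at most
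\[
C\,\frac{a_l\lambda_l^2g_l^2\Pi_l^2|v_l|^2}{\rho\,|\phi_l-\phi_r|}=C\,\frac{\lambda_lg_l|v_l|^2}{|\phi_l-\phi_r|}\le C|v_l|^2
\]
to the $r$th pair. So $\mathcal M$ is bounded, and $\mathcal M'(0)$ is triangular with unit diagonal and bounded entries. The inverse function theorem applies to $\mathcal M$.

Changing the moments by $\rho z$ amounts to prescribing a value of $\mathcal M$ that is linear in $z$ and of norm at most $C|z|$. Shifting $\sigma^2$ and $\gamma^2$ as well, and using $\rho\le1$, we obtain a holomorphic map $z\mapsto\bt(z)$ on a ball $|z|<c$ in $\mathbb C^p$ such that
\begin{equation}\label{eq:chart}
\bmu(\bt(z))=\bmu(\bt)+\rho z,\qquad|\bt(z)-\bt|\le C|z| .
\end{equation}
Since $|(u,v)|\le C|z|$, we can take $c$ so small that, for real $z$, the point $\bt(z)$ lies in $\bT^+$ and has positive masses and strictly ordered nodes.

\emph{Step 2: proof of (i).} Suppose that $\bt'\in\bT^+$ and $\bmu(\bt')=\bmu(\bt)+\rho z$ with $|z|<c$. Then $\pi_{\bt'}-\pi_{\bt(z)}$ has at most $2d$ atoms and its first $2d$ moments vanish, so it is zero. Since $\pi_{\bt(z)}$ has exactly $d$ atoms, $\bt'=\bt(z)$. Now (i) follows from \eqref{eq:chart} and Lemma~\ref{lem:equiv}. If $|z|\ge c$, it follows from Lemma~\ref{lem:equiv} and the boundedness of $\bT^+$.

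\emph{Step 3: proof of (ii).} Put $N(z):=\{\bnu(\bt(z))-\bnu(\bt)\}/\rho$. By Lemma~\ref{lem:equiv}, $|N(z)|\le C|z|$ for complex $z$ and $|N(z)|\ge c|z|$ for real $z$. The singular values of $N'(0)$ thus lie in $[c,C]$; in particular $\bm A(\bt)$ has rank $p$. Apply the inverse function theorem to
\[
(z,y)\mapsto\big(N'(z)^\top\bO\{N(z)-y\},\ y\big).
\]
For $y$ in a fixed ball, the equation $N'(z)^\top\bO\{N(z)-y\}=0$ has a unique solution $z(y)$ in a fixed neighbourhood of $0$, and this solution is holomorphic.

For small real $y$, let $\bt':=\bP(\bnu(\bt)+\rho y)$. Minimality gives $\|\bnu(\bt')-\bnu(\bt)\|_{\bO}\le2\rho\|y\|_{\bO}$. By Lemma~\ref{lem:equiv} and Step 2, $\bt'=\bt(z)$ with $|z|\le C|y|$. This $z$ is an interior minimizer of $\|y-N(\cdot)\|_{\bO}$, so $z=z(y)$. Hence $\bP(\bnu(\bt)+\rho y)=\bt(z(y))$. Differentiating at $y=0$ gives the derivative $\bm D(\bt)$.
\end{proof}

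We can now analyse a single replicate. In the next result, the bias is governed by $h$, which is smaller than the noise level $T^{-1/2}$ by a factor of order $\sqrt k$. The cost is a factor $e^{\delta k}$ in the moments, and it matters only for weakly identified replicates.

\begin{Proposition}\label{prop:single}
Under Assumptions~\ref{as:model} and~\ref{as:samp}, there is a constant $C_*$, independent of $\beta$ and $m$, with the following property. Fix an integer $m\ge2$ and $\beta\ge3C_*$, and put $\delta:=C_*/\beta$. Let $T$ be large and $\log K\le T^{1/5}$. For $\bt\in\bT$ write $\rho:=\rho(\bt)$, $\Delta:=\sqrt{k/T}$ and $\xi:=\min\{1,\Delta/\rho\}$. Then, conditionally on $\bvt_i=\bt$,
\begin{align}
|\E\hat\bvt_i-\bt|&\le C\min\{1,h/\rho\}^m+Ce^{-k},\label{eq:bias}\\
\|\hat\bvt_i-\bt\|_3&\le C\big(\min\{1,(\rho\sqrt T)^{-1}\}+\xi^2+e^{\delta k}\xi^m\big).\label{eq:mom}
\end{align}
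If $\rho\ge\Delta$, then also
\begin{equation}\label{eq:lin}
\|\hat\bvt_i-\bt-\bm D(\bt)\{\hat\bnu_i-\bnu(\bt)\}\|_2\le C\big(T^{-3/4}/\rho+\xi^2+e^{\delta k}\xi^m\big).
\end{equation}
\end{Proposition}

\begin{proof}
Write $\bnu:=\bnu(\bt)$. For large $T$ we have $k\le2T^{1/5}$ and $h\le\Delta$, and the cube contains $\bT$.

\emph{Step 1: the smoothed map.} For unit vectors $e_1,\dots,e_n$, the Fourier transform of $\mathcal K^{(n)}[e_1,\dots,e_n]$ is that of $\mathcal K$ times $\prod_l(\mathrm i\,\omega^\top e_l)$. It is supported in the unit ball, and its derivatives up to order $m+J+1$ are bounded by $C(1+n)^{m+J+1}\le C2^n$. Hence $|\mathcal K^{(n)}(x)|\le C2^n(1+|x|)^{-m-J-1}$, with $C$ independent of $n$. Since $\bP$ is bounded,
\begin{equation}\label{eq:der0}
|\bP_h^{(n)}(y)|\le C(2/h)^n\qquad(n\ge0,\ y\in\R^J).
\end{equation}
If $\rho>0$, let $\mathcal T$ be the Taylor polynomial of $\bP$ at $\bnu$ of degree $m-1$. By Lemma~\ref{lem:radius} and Cauchy's estimates, its coefficients of degree $j$ are $O(\rho^{-j})$, and $|\bP(y)-\mathcal T(y)|\le C(|y-\bnu|/\rho)^m$ for $|y-\bnu|\le c\rho$. By the coefficient bounds and the boundedness of $\bP$, this inequality holds for all real $y$. Convolution with $\mathcal K$ preserves polynomials, so $\mathcal E:=\bP_h-\mathcal T$ is the smoothed version of $\bP-\mathcal T$. Consequently,
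\begin{equation}\label{eq:derm}
|\mathcal E^{(n)}(y)|\le C(2/h)^n\Big(\frac{|y-\bnu|+h}{\rho}\Big)^m\qquad(n\ge0).
\end{equation}
Taking $n=0$ in \eqref{eq:der0} and \eqref{eq:derm} gives
\begin{equation}\label{eq:approx}
|\bP_h(\bnu)-\bt|\le C\min\{1,h/\rho\}^m .
\end{equation}

\emph{Step 2: reduction to independent blocks.} Each $W_{j,t}$ is a stationary linear process whose coefficients at lag $l$ are $O(\phi_+^l)$. Resampling the innovations at time $t-l$ thus changes $W_{j,t}^2$ by $O(\phi_+^l)$ in $L^3$. As in \cite{wu}, the same bound holds for $\E[W_{j,t}^2\mid\mathcal F_{t-l}]-\E[W_{j,t}^2\mid\mathcal F_{t-l-1}]$, where $(\mathcal F_t)$ is the filtration of the innovations. Applying Burkholder's inequality for each $l$ and summing over $l$ gives
\begin{equation}\label{eq:burk}
\Big\|\sum_{t=t_0+1}^{t_0+n}(W_{j,t}^2-\nu_j)\Big\|_3\le C\sqrt n .
\end{equation}

Define $Z^\sharp_{n,b}$ like $Z_{n,b}$, but truncate the AR1 sums in \eqref{eq:model} at lag $L$ and add a constant so that the mean is $\bnu$. Then $\|Z_{n,b}-Z^\sharp_{n,b}\|_3\le Ce^{-cL}$. Each $Z^\sharp_{n,b}$ depends only on the innovations in its own stretch. By \eqref{eq:burk}, $\|Z^\sharp_{n,b}-\bnu\|_3\le C\sqrt{n/T}\le C\Delta$.

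There are $k(k+1)$ block vectors. By Markov's inequality, outside an event of probability $Ce^{-12k}$, both versions of each have norm at most $e^{5k}$ and differ by at most $e^{5k-cL}$. The median is Lipschitz and $1/h\le Ce^k$. So \eqref{eq:der0} shows that $S[\bP_h]$ has Lipschitz constant at most $e^{Ck^2}$ as a function of block vectors of this size. Since $k^2=o(L)$, the two versions of $S[\bP_h]$ differ by at most $e^{-k}$ outside the exceptional event. After projection onto the cube, they therefore differ by at most $Ce^{-k}$ in $L^3$. We work with the $Z^\sharp_{n,b}$ from now on.

\emph{Step 3: the pilot.} By Chebyshev's inequality, each $Z^\sharp_{k,b}$ is farther than $C\Delta$ from $\bnu$ with probability at most $e^{-24}/4$. By independence, at least half of them are that far with probability at most $2^k(e^{-24}/4)^{k/2}=e^{-12k}$. This event contributes at most $Ce^{-k}$ to the $L^3$ norm of the projected statistic.

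Condition on the pilot half and suppose that this event does not occur. For each $n$, the vectors $Z^\sharp_{n,1},\dots,Z^\sharp_{n,n}$ of the other half remain independent with mean $\bnu$. There is also a constant $C_1$, independent of $\beta$ and $m$, such that
\[
|\check\bnu-\bnu|\le C_1\Delta,\qquad\|Z^\sharp_{n,b}-\check\bnu\|_3\le C_1\Delta .
\]
Set $C_*:=2e^2C_1$, and note that $\Delta/h=k/\beta$.

\emph{Step 4: bias.} By multilinearity, the conditional mean of $S[\bP_h]$ is the Taylor polynomial of $\bP_h$ at $\check\bnu$ of degree $k$, evaluated at $\bnu$. By \eqref{eq:der0}, it differs from $\bP_h(\bnu)$ by at most
\[
C\frac{(2C_1k/\beta)^{k+1}}{(k+1)!}\le C(2eC_1/\beta)^{k+1}\le Ce^{-k}.
\]
Minkowski's inequality and independence give
\begin{equation}\label{eq:Snorm}
\|S[\bP_h]\|_3\le C\sum_{n\ge0}\frac{(2C_1k/\beta)^n}{n!}\le Ce^{\delta k}.
\end{equation}
As $\delta\le1/3$, the projection changes $S[\bP_h]$ in $L^2$ by at most $(e^{-3k}\E|S[\bP_h]|^3)^{1/2}\le Ce^{-k}$. Together with \eqref{eq:approx}, this proves \eqref{eq:bias}.

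\emph{Step 5: moments.} If $\rho<\Delta$, then $\xi=1$ and \eqref{eq:mom} follows from \eqref{eq:Snorm}. Otherwise write $S[\bP_h]=S[\mathcal T]+S[\mathcal E]$. Using \eqref{eq:derm} in the calculation \eqref{eq:Snorm} gives $\|S[\mathcal E]\|_3\le Ce^{\delta k}\xi^m$. The affine part of $\mathcal T$ contributes exactly $\bt+\bm D(\bt)(Z^\sharp_{1,1}-\bnu)$, where $|\bm D(\bt)|\le C/\rho$. Its homogeneous part of degree $j\in\{2,\dots,m-1\}$ contributes at most $C(\Delta/\rho)^j\le C\xi^2$ in $L^3$. The projection does not increase the distance to $\bt$, and $e^{-k}\le\xi^2$. This proves \eqref{eq:mom}.

The linear term is independent of the pilot, so it contributes $O(e^{-6k})$ in $L^2$ on the event excluded in Step 3. With the projection bound of Step 4, we obtain \eqref{eq:lin} with $\hat\bnu_i$ replaced by the mean of the two vectors $Z_{1,1}$. That mean omits $O(L)$ times, so by \eqref{eq:burk} it is within $C\sqrt L/T\le CT^{-3/4}$ of $\hat\bnu_i$ in $L^2$.
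\end{proof}

Our main result compares $\hat\bt^\star$ with the average one would compute if the parameters $\bvt_i$ were observed. Put $K_w:=1/\sum_iw_i^2$, which lies between $K/B$ and $K$.

\begin{Theorem}\label{thm:main}
Let Assumptions~\ref{as:model} to~\ref{as:margin} hold, and fix $\beta\ge20C_*(2+1/\alpha)$. For $T$ large and $\log K\le T^{1/5}$,
\begin{equation}\label{eq:oracle}
\E\Big|\hat\bt^\star-\sum_{i=1}^Kw_i\bvt_i\Big|^2\le\frac{C}{\{T\log(KT)\}^{\alpha}}+\frac{C}{K\,T^{\min\{\alpha,1\}/5}} .
\end{equation}
If $K\to\infty$ and $K=o((T\log T)^\alpha)$, then, uniformly,
\[
\sqrt{K_w}\,(\hat\bt^\star-\bt^\circ)\xrightarrow{\mathcal D}\mathcal N(0,\bm\Sigma^\circ)\qquad\text{and}\qquad\hat{\bm\Sigma}-\bm\Sigma^\circ\xrightarrow{P}0 .
\]
\end{Theorem}

\begin{proof}
Fix an integer $m>\max\{\alpha,1\}$. By Assumption~\ref{as:margin},
\begin{equation}\label{eq:layer}
\E\min\{1,x/\rho(\bvt_i)\}^m\le\int_0^1\P\big(\rho(\bvt_i)\le xt^{-1/m}\big)\,dt\le Cx^\alpha .
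\end{equation}
With \eqref{eq:bias}, this bounds the mean of $\sum_iw_i(\hat\bvt_i-\bvt_i)$ by $Ch^\alpha+C/(KT)$, which is consistent with \eqref{eq:oracle}.

Assumption~\ref{as:margin} also holds with the exponent $\alpha':=\min\{\alpha,1\}$. Applying \eqref{eq:layer} with both exponents to \eqref{eq:mom} gives
\begin{equation}\label{eq:second}
\E|\hat\bvt_i-\bvt_i|^2\le C\big(\Delta^{\alpha'}+e^{2\delta k}\Delta^\alpha\big),\qquad\Delta\le CT^{-2/5}.
\end{equation}
By independence, the total variance of the weighted sum is at most $B/K$ times this bound. Our choice of $\beta$ means that $\delta\le\alpha/\{20(1+2\alpha)\}$. If $e^k\le T^{2+4\alpha}$, then $e^{2\delta k}\le T^{\alpha/5}$, and the bound in \eqref{eq:second} is at most $CT^{-\alpha'/5}$. If $e^k>T^{2+4\alpha}$, then
\[
e^{2\delta k}/K\le CTe^{-k/2}\le CT^{-2\alpha}\le C(kT)^{-\alpha}.
\]
This proves \eqref{eq:oracle} in both cases.

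Now let $K\to\infty$ with $K=o((T\log T)^\alpha)$. The right side of \eqref{eq:oracle} is then $o(1/K)$. The $\bvt_i$ are bounded and $\sqrt{K_w}\max_iw_i\to0$, so the normal limit follows from Lindeberg's theorem. The first of the two cases above eventually applies, so $\sum_iw_i|\hat\bvt_i-\bvt_i|^2\to0$ in mean. The Cauchy--Schwarz inequality and the law of large numbers for the $\bvt_i$ then give the consistency of $\hat{\bm\Sigma}$.
\end{proof}

The single choice $\beta=100C_*$ serves all $\alpha\ge1/3$ and all $M$, so neither needs to be known in that range.

We next return to the well-identified setting of \cite{bakalli}. If $\bm H$ is nonsingular on the support of $G$, then $\rho$ is bounded away from zero there by compactness. The autocovariances of the squared Haar coefficients decay geometrically, uniformly on $\bT$. Hence $\V[\hat\bnu_i\mid\bvt_i=\bt]=\bm V(\bt)/T_i+O(T^{-2})$, where $\bm V(\bt)$ is their long-run covariance matrix. The matrix in \eqref{eq:source} is
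\[
\bm\Lambda^\circ:=\E\big[\bm D(\bvt_i)\bm V(\bvt_i)\bm D(\bvt_i)^\top\big].
\]

\begin{Theorem}\label{thm:regular}
Let Assumptions~\ref{as:model} and~\ref{as:samp} hold, and fix $\beta\ge3C_*$, $\rho_0>0$ and $q>0$. Suppose that $\rho(\bvt_i)\ge\rho_0$ almost surely, $K\le T^q$ and $T$ is large. For a unit vector $v$, put
\[
\varsigma^2:=\sum_{i=1}^Kw_i^2\,v^\top\Big(\bm\Sigma^\circ+\frac{\bm\Lambda^\circ}{T_i}\Big)v,\qquad
\kappa:=\frac{\|v^\top(\bvt_1-\bt^\circ)\|_3+T^{-1/2}}{\sqrt K\,\varsigma}.
\]
If $\varsigma>0$, then
\[
\sup_{x\in\R}\Big|\P\big(v^\top(\hat\bt^\star-\bt^\circ)\le\varsigma x\big)-\P\big(\mathcal N(0,1)\le x\big)\Big|\le C\big(\kappa^3K^{-1/2}+\kappa T^{-1/4}\big).
\]
\end{Theorem}

\begin{proof}
Apply Proposition~\ref{prop:single} with $m\ge5(q+1)$. The right sides of \eqref{eq:bias}, \eqref{eq:mom} and \eqref{eq:lin} are at most $C/(KT)$, $CT^{-1/2}$ and $CT^{-3/4}$, respectively. The linear term in \eqref{eq:lin} has conditional mean zero, so it is uncorrelated with $\bvt_i$. Therefore the standard deviation of $v^\top\hat\bvt_i$ is within $CT^{-3/4}$ of $\{v^\top(\bm\Sigma^\circ+\bm\Lambda^\circ/T_i)v\}^{1/2}$.

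It follows that the standard deviation of $v^\top\hat\bt^\star$ is $\varsigma\{1+O(\kappa T^{-1/4})\}$. Its bias is at most $C\kappa\varsigma(KT)^{-1/2}$. We may assume that $\kappa T^{-1/4}$ is small, since otherwise the claim is trivial. The third absolute central moments of the independent terms $w_iv^\top\hat\bvt_i$ sum to at most $C\kappa^3\varsigma^3K^{-1/2}$. The Berry--Esseen theorem, followed by the above changes of location and scale, gives the result.
\end{proof}

Suppose that $G$ is a point mass, $\bm\Lambda^\circ$ is positive definite, and the lengths and weights are equal. Then $\kappa$ is bounded, and Theorem~\ref{thm:regular} gives \eqref{eq:source} for $\hat\bt^\star$, with the same covariance matrix, for $K$ up to any power of $T$. The correction therefore costs no first-order precision.

\section{Case Study -- Two Merging AR1 Processes}\label{sec:case}

In this section $d\ge2$, the innovations are Gaussian, $T_i=T$ and $w_i=1/K$. The class $\mathcal G$ is either of the following:
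\begin{enumerate}
\item[(a)] all laws satisfying Assumption~\ref{as:margin}, for a given $\alpha>0$ and a sufficiently large fixed $M$;
\item[(b)] all laws whose density relative to the uniform law on $\bT$ lies in $[1/2,3/2]$, in which case $\alpha:=1/3$.
\end{enumerate}
Theorem~\ref{thm:main} applies to both classes, by Lemma~\ref{lem:vol} in case (b).

\subsection{Lower Bounds}

When two coefficients are at distance about $\epsilon$, a fixed share of variance can be moved from one process to the other while the covariance of the signal changes by only $O(\epsilon^3)$. The next proof exploits this.

\begin{Theorem}\label{thm:lower}
For all $K,T\ge2$, there are $G_+,G_-\in\mathcal G$ under which the joint laws of the $K$ signals are within total variation distance $1/K$, while
\[
|\bt^\circ(G_+)-\bt^\circ(G_-)|\ge c\min\big\{(T\log K)^{-\alpha/2},\ (\log K)^{-3\alpha}\big\}.
\]
\end{Theorem}

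\begin{proof}
\emph{Step 1: coordinates.} For $\epsilon>0$ and $s\in\R$, write $\langle s\rangle:=\sqrt{s^2+4}$ and set
\[
a_{1},a_2=\frac a2\Big(1\pm\frac s{\langle s\rangle}\Big),\qquad\phi_{1},\phi_2=\bar\phi+\frac\epsilon2\big(s\mp\langle s\rangle\big),
\]
with the upper signs for the index $1$. This pair of atoms has mass $a$, mean $\bar\phi$, variance $\epsilon^2$ and skewness $s$. Since $\phi_2-\phi_1=\epsilon\langle s\rangle$ and $d(a_1/a)/ds=2\langle s\rangle^{-3}$,
\begin{equation}\label{eq:jac}
da_1\,da_2\,d\phi_1\,d\phi_2=2a\langle s\rangle^{-2}\,da\,d\bar\phi\,d\epsilon\,ds .
\end{equation}
Let $\zeta$ collect $a$, $\bar\phi$ and the remaining $p-4$ parameters. It ranges over a fixed small closed box $\mathcal Z$ on which $a$ and the other variances lie in $[1/3,2/3]$ and $\phi_-<\bar\phi<\phi_3<\dots<\phi_d<\phi_+$. Choose $r_0>0$ smaller than all gaps in this chain on $\mathcal Z$. If $\epsilon(1+|s|)\le r_0/4$, then the resulting parameter $\bt(\zeta,\epsilon,s)$ lies in $\bT$. Because $\min\{a_1,a_2\}\ge a\langle s\rangle^{-2}$, it satisfies
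\begin{equation}\label{eq:rhocurve}
\rho(\bt(\zeta,\epsilon,s))\ge c\,\epsilon^3 .
\end{equation}

\emph{Step 2: the likelihood at complex $s$.} Fix $\zeta$ and $\epsilon$, and let $\bm\Gamma(s)$ be the covariance matrix of one signal. The matrix $\bm R(\phi):=(\phi^{|t-u|}/(1-\phi^2))_{t,u\le T}$ is holomorphic in the unit disc. Its row sums show that $|\bm R(\phi)|\le C$ for $|\phi|\le\phi_+$. By the residue theorem,
\[
a_1\bm R(\phi_1)+a_2\bm R(\phi_2)=\frac a{2\pi\mathrm i}\oint_{|z|=r_0}\bm R(\bar\phi+z)\Big\{\frac1z+\frac{\epsilon^2}{z(z^2-\epsilon sz-\epsilon^2)}\Big\}dz .
\]
Thus $\bm\Gamma(s)$ extends holomorphically to complex $s$ with $\epsilon(1+|s|)\le r_0/4$, and $|\bm\Gamma(s)-\bm\Gamma(0)|\le C\epsilon^3|s|$ there. The WN term ensures $\bm\Gamma(0)\succeq\bm I/3$. So the complex symmetric matrix
\[
\bm E:=\bm\Gamma(0)^{-1/2}\{\bm\Gamma(s)-\bm\Gamma(0)\}\bm\Gamma(0)^{-1/2}
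\]
has $|\bm E|\le C\epsilon^3|s|\le1/2$ when $\epsilon(1+|s|)\le c$. The Gaussian density $p_s$ then extends holomorphically in $s$. Using
\[
2\operatorname{Re}(\bm I+\bm E)^{-1}-\bm I=(\bm I+\bm E^*)^{-1}(\bm I-\bm E^*\bm E)(\bm I+\bm E)^{-1}
\]
to evaluate the Gaussian integral, we find
\begin{equation}\label{eq:chi}
\Big(\int|p_s|\Big)^2\le\int\frac{|p_s|^2}{p_0}=\det(\bm I-\bm E^*\bm E)^{-1/2}\le\exp(CT\epsilon^6|s|^2).
\end{equation}

\emph{Step 3: a perturbation that hardly changes the data.} For a large constant $C_0$ and a small constant $c_0$, put
\[
\ell:=C_0\log K,\qquad\epsilon_0:=c_0\min\{(T\ell)^{-1/6},\ell^{-1}\},\qquad s(y):=\ell\arctan(y/\ell).
\]
On the strip $|\operatorname{Im}y|\le\ell/2$, the function $s(y)$ is holomorphic and $|s(y)|\le3\ell$. Step 2 therefore applies on this strip for all $\epsilon\le\epsilon_0$. Define
\[
\chi(y):=\Big(\frac{\sin(y/4)}{y/4}\Big)^4,\qquad\psi(y):=\chi(y)\sin2y,
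\]
and note that $|\chi(y)|\le Ce^{|\operatorname{Im}y|}(1+|y|)^{-4}$. Let $\Xi_{\zeta,\epsilon}$ be the image of the signed measure $\psi(y)\,dy$ on $\R$ under $y\mapsto\bt(\zeta,\epsilon,s(y))$. Its total mass is zero, since $\psi$ is odd.

Write $\sin2y$ in terms of $e^{\pm2\mathrm iy}$ and move the two contours to $\operatorname{Im}y=\pm\ell/2$. This is allowed because $p_{s(y)}(x)$ is bounded on the strip for each $x$. By \eqref{eq:chi},
\begin{equation}\label{eq:tv}
\int\Big|\int_\R\psi(y)\,p_{s(y)}(x)\,dy\Big|\,dx\le C\exp\big(-\ell/2+CT\epsilon^6\ell^2\big)\le Ce^{-\ell/4}\le K^{-2}.
\end{equation}

\emph{Step 4: the perturbation changes the mean.} By dominated convergence, as $\ell\to\infty$,
\[
\frac2a\int a_1\,d\Xi_{\zeta,\epsilon}=\int\psi(y)\frac{s(y)}{\langle s(y)\rangle}\,dy\ \longrightarrow\ \int\psi(y)\frac y{\langle y\rangle}\,dy
=\int_0^\infty\frac{e^{-4t}}{\sqrt{\pi t}}\int_\R\psi(y)\,y\,e^{-ty^2}dy\,dt .
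\]
The function $\chi$ is the characteristic function of a symmetric law on $[-1,1]$. Hence $\psi(y)$ is a mixture of the functions $\sin\omega y$ with $\omega\in[1,3]$. For each such $\omega$ we have $\int y\sin(\omega y)e^{-ty^2}dy>0$, so the limit is positive. For large $C_0$ it follows that $\int a_1\,d\Xi_{\zeta,\epsilon}\ge c$.

\emph{Step 5: the two laws.} For class (b), let $\Xi:=\int_{\mathcal Z}\int_0^{\epsilon_0}\Xi_{\zeta,\epsilon}\,d\epsilon\,d\zeta$. By \eqref{eq:jac}, its Lebesgue density at $\bt(\zeta,\epsilon,s(y))$ is
\[
\psi(y)\,(1+y^2/\ell^2)\,\langle s(y)\rangle^2/(2a).
\]
This is bounded by a constant, since $|s(y)|\le|y|$ and $\ell\ge1$. Take $G_\pm$ to be the uniform law plus or minus $c\,\Xi$.

For class (a), fix $\zeta\in\mathcal Z$ and a point $\bt_*\in\bT$ with $\rho(\bt_*)>0$. Let $G_+$ and $G_-$ be $c\,\epsilon_0^{3\alpha}$ times the positive and the negative part of $\Xi_{\zeta,\epsilon_0}$, respectively, with the remaining mass placed at $\bt_*$. By \eqref{eq:rhocurve}, for small $c$ both satisfy Assumption~\ref{as:margin} whenever $M\ge1+\rho(\bt_*)^{-\alpha}$.

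In either case, $G_+-G_-$ is a positive mixture of the measures $\Xi_{\zeta,\epsilon}$ with $\epsilon\le\epsilon_0$. Its total weight is at most one and of exact order $\epsilon_0^{3\alpha}$. By Step 4, the means of $a_1$ differ by at least $c\,\epsilon_0^{3\alpha}$. By \eqref{eq:tv}, the laws of one signal are within total variation distance $K^{-2}$, so the laws of $K$ independent signals are within $1/K$.
\end{proof}

Together with Theorem~\ref{thm:main}, this determines both the optimal rate and the range of asymptotic normality.

\begin{Corollary}\label{cor:sharp}
For either class $\mathcal G$, the following hold.
\begin{enumerate}
\item[(i)] For $T$ large and $2\le K\le\exp(T^{1/5})$,
\[
c\Big\{\frac1K+\frac1{(T\log K)^\alpha}\Big\}\le\inf_{\hat\bt}\sup_{G\in\mathcal G}\E|\hat\bt-\bt^\circ|^2\le C\Big\{\frac1K+\frac1{(T\log K)^\alpha}\Big\},
\]
where the infimum is over all estimators based on the raw signals. The upper bound is attained by $\hat\bt^\star$.
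\item[(ii)] Let $K\to\infty$ and $T=T(K)\ge2$. An estimator with $\sqrt K(\hat\bt-\bt^\circ)\xrightarrow{\mathcal D}\mathcal N(0,\bm\Sigma^\circ)$ uniformly over $\mathcal G$ exists if and only if $K=o((T\log T)^\alpha)$.
\end{enumerate}
\end{Corollary}

\begin{proof}
The upper bound in (i) and the sufficiency in (ii) follow from Theorem~\ref{thm:main}. Le Cam's two-point inequality and Theorem~\ref{thm:lower} give the second term of the lower bound. For the first term, start from a law in $\mathcal G$ under which $\sigma^2$ is uniform: the uniform law in case (b), and the law with all other coordinates fixed at those of $\bt_*$ in case (a). Multiply it by $1\pm cK^{-1/2}(\sigma^2-1/2)$. The two resulting laws belong to $\mathcal G$, have $\chi^2$ divergence $O(c^2/K)$, and have means that differ by order $K^{-1/2}$. Le Cam's inequality applies again.

For the necessity in (ii), suppose that $K\ge c(T\log T)^\alpha$ along a subsequence. If $K\le T^{2\alpha}$, then $\log K\le2\alpha\log T$, and otherwise $KT^{-\alpha}\ge\sqrt K$. In both cases the laws of Theorem~\ref{thm:lower} satisfy $\sqrt K|\bt^\circ(G_+)-\bt^\circ(G_-)|\ge c$. Pass to a further subsequence on which their covariance matrices converge. The total variation distance tends to zero. So a uniform limit would make both $\sqrt K\{\hat\bt-\bt^\circ(G_+)\}$ and $\sqrt K\{\hat\bt-\bt^\circ(G_-)\}$ converge to centred normal laws under $G_+$. This is impossible, because they differ by a deterministic vector bounded away from zero.
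\end{proof}

The last result locates the AGMWM relative to this optimum.

\begin{Proposition}\label{prop:agmwm}
(i) Under Assumptions~\ref{as:model} to~\ref{as:margin} with $\alpha<1$, the AGMWM has the uniform normal limit of Theorem~\ref{thm:main} if $K\to\infty$ and $K=o(T^\alpha)$.

(ii) Let $\bm t$ be a statistic of one signal with $|\bm t|\le B'$, for a fixed $B'$. Then $\sup_{G\in\mathcal G}|\E\bm t-\bt^\circ|\ge cT^{-\alpha/2}$. Consequently, the average of $\bm t$ over the replicates can have that limit uniformly over $\mathcal G$ only if $K=o(T^\alpha)$.
\end{Proposition}

\begin{proof}
(i) Minimality gives $\|\bnu(\tilde\bvt_i)-\bnu(\bvt_i)\|_{\bO}\le2\|\hat\bnu_i-\bnu(\bvt_i)\|_{\bO}$. Lemma~\ref{lem:radius}(i), \eqref{eq:burk} and \eqref{eq:layer} with $m=1$ then give $\E|\tilde\bvt_i-\bvt_i|\le CT^{-\alpha/2}$. The errors are bounded and independent, so
\[
\E\Big|\hat\bt^\circ-\sum_iw_i\bvt_i\Big|^2\le C\big(T^{-\alpha}+K^{-1}T^{-\alpha/2}\big)=o(1/K).
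\]

(ii) In the proof of Theorem~\ref{thm:lower}, take $\epsilon_0:=c_0T^{-1/6}$, and let $\Xi_{\zeta,\epsilon}$ be the image of $s\,ds$ on $[-1,1]$ under $s\mapsto\bt(\zeta,\epsilon,s)$. It has mass zero, and $\int a_1\,d\Xi_{\zeta,\epsilon}\ge c$ with $c$ independent of $c_0$. By \eqref{eq:chi},
\[
\int|p_s-p_0|\le\big(e^{CT\epsilon^6}-1\big)^{1/2}\le Cc_0^3 .
\]
For small $c_0$, the integral of $\E[\bm t\mid\bt]$ against $\Xi_{\zeta,\epsilon}$ thus has norm at most $c/2$. The construction of Step 5 again gives $G_\pm\in\mathcal G$, and the biases of $\bm t$ under these laws differ by at least a constant times $\epsilon_0^{3\alpha}$. Finally, the average of $\bm t$ has variance $O(1/K)$, so a centred normal limit forces its bias to be $o(K^{-1/2})$.
\end{proof}

\subsection{Discussion}

Proposition~\ref{prop:agmwm}(ii) covers the AGMWM and its split-sample jackknife corrections of any fixed order. To reach the optimal range, an average must allow its terms to lie far outside the parameter set, as the $\hat\bvt_i$ may. Corollary~\ref{cor:sharp}(ii) also includes fixed $T$. Thus the fixed-length version of the limit theorem, suggested in \cite[Remark 1]{bakalli}, cannot hold uniformly over $\mathcal G$ for any estimator.

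The exponent $1/3$ does not depend on $d\ge2$, although worst-case rates for a single mixture deteriorate with the number of components \cite{heinrich}. The proof of Lemma~\ref{lem:vol} shows why: the distance to the nearest coefficient enters $\rho$ with power three and all other distances with power two, so collisions of pairs determine the order of the bound.

Bakalli et al.\ also study a second target, the parameter whose WV is closest to $\E[\bnu(\bvt_i)]$. When the minimization is over $\bT^+$, their Average WV estimator is $\bP(\sum_iw_i\hat\bnu_i)$, and its argument is unbiased. If $\E[\bnu(\bvt_i)]$ lies inside one of the balls of Lemma~\ref{lem:radius}(ii), the delta method makes this estimator root-$K$ consistent with no relation between $K$ and $T$. The barrier found here is specific to averaging the parameters.

Our results have some limits. The lower bounds are worst-case statements and require $d\ge2$; we do not claim optimality for a single AR1 process. The weighting matrix is fixed, and the constants are not uniform as $\phi_-\to0$ or $\phi_+\to1$. The estimator requires high derivatives of a $J$-dimensional convolution, and we have not studied its numerical performance.

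\section{Conclusions}\label{sec:concl}

The mean parameter of a near-stationary sensor can be estimated without injectivity of the WV on the whole parameter set and without a uniform rank condition. The proposed estimator behaves like the average of the true parameters when $K=o((T\log T)^\alpha)$, and with two or more AR1 processes no estimator has the corresponding uniform normal limit in a larger range. For parameter laws with a bounded density, this range is $K=o((T\log T)^{1/3})$. When all replicates are well identified and equally weighted, the same estimator has asymptotic covariance $(\bm\Sigma^\circ+\bm\Lambda^\circ/T)/K$ for a common length $T$, which corrects and extends Theorem~1 of \cite{bakalli} for this model.

\end{document}
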